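# When Can a Generative Model Replace a Prediction Profile Model?

Claude

*Autonomous unpublished manuscript*

## Abstract

A prediction profile model maintains a few predictions about a partially observable environment and leaves the rest unmodeled. It can be much simpler than a generative model of that environment. We ask whether it can also be much simpler than *every* generative model that makes the same predictions, including models of the wrong environment. The answer changes between predictions that look two steps ahead and those that look three. For tests of length at most two, every consistent finite-state prediction profile model can be replaced by a POMDP of polynomial size. For tests of length three, there is a consistent model with a single state whose predictions are made by no computable generative model, and it is undecidable whether a one-state model is consistent with any environment at all. If an error of $\epsilon$ is allowed, then a POMDP with $O(\epsilon^{-1/2})$ hidden states suffices for three-step tests. Polynomial growth in $1/\epsilon$ is unavoidable, even for predictive state representations.

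## 1. Introduction

An agent in a complex environment may need only a few predictions. Talvitie and Singh (2011) proposed learning these with a *prediction profile model*, which reads actions and observations and outputs the current probabilities of some *tests of interest*. Such a model is not generative, since it provides no distribution over futures. Their Proposition 14 shows that it can have arbitrarily lower linear dimension than the environment.

That comparison is with a generative model that is right about everything. An agent that cares only about the tests of interest could also use a generative model that is wrong about everything else. If a simple model of this kind always existed, prediction profile models would be generative models in disguise. This paper determines when one exists. For a prediction profile model with state set $Q$, actions $\mathcal A$ and observations $\mathcal O$, the exact results are as follows.

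| Longest test | Generative replacement | Is there an environment with these predictions? |
|---|---|---|
| 1 | POMDP with $\lvert Q\rvert$ hidden states | decidable |
| 2 | POMDP with $3\lvert Q\rvert\lvert\mathcal A\rvert\lvert\mathcal O\rvert+1$ hidden states | decidable |
| 3 | in general nothing computable, even if $\lvert Q\rvert=1$ | undecidable |

### 1.1 An Example

In Three Card Monte, the running example of Talvitie and Singh, a dealer swaps cards and the agent predicts whether flipping each card would reveal the ace. A generative model of the game must describe the dealer, who may be arbitrarily complicated. The prediction profile model only tracks the ace.

Now replace the dealer by one who swaps at random. A generative model of this fictitious game also only tracks the ace, and it makes the predictions of interest perfectly in the real game. The substitution works because the tests look one step ahead, as do the tests of interest in all of their examples.

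Longer tests constrain what happens at later histories. Suppose a model claims, at every history, that the next two tosses of a coin will be HH with probability $1/2$ and TT with probability $1/2$. At any one history this is possible. But then the toss after the first H is certainly H, so at that history the prediction for TT is false. No environment has these predictions.

In general, tests of length $L$ that have begun but not finished pass $L-1$ real numbers to the future, and the feasible values form a convex set. For $L=2$ this set is a segment, and a POMDP can mix between its ends. For $L=3$ it lies in a plane, and we will see that its boundary can encode an arbitrary computation.

### 1.2 Systems and Prediction Profile Models

Let $\mathcal A$ and $\mathcal O$ be finite, let $\Sigma=\mathcal A\times\mathcal O$, and let $\lambda$ be the empty sequence. A *test* is a nonempty sequence in $\Sigma^*$, and its length is its number of action-observation pairs.

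**Definition 1.** A *system* is a function $p:\Sigma^*\to[0,1]$ with $p(\lambda)=1$ and $\sum_o p(hao)=p(h)$ for all $h$ and $a$. A history $h$ is *possible* if $p(h)>0$. In that case $p(t\mid h)=p(ht)/p(h)$, and $p^h$ denotes the system $p(\cdot\mid h)$. The system is *computable* if an algorithm can approximate $p(ao\mid h)$ to any requested precision at every possible $h$.

A generative model is a description of a system. The *linear dimension* of a system is the rank of the matrix of all predictions $p(t\mid h)$. It is the size of the smallest predictive state representation (PSR), and it is at most the number of hidden states of any POMDP for the system (Singh, James, & Rudary, 2004). As in Talvitie and Singh, a POMDP's observation may depend on the action and on both the old and the new hidden state.

**Definition 2.** A *prediction profile model* for a finite set $\mathcal T^I$ of tests consists of a finite state set $Q$, a start state $q_0$, a transition $q\mapsto q\sigma$ for each $\sigma\in\Sigma$, and predictions $\rho_t(q)\in[0,1]$ for $t\in\mathcal T^I$.

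Prediction profile systems are deterministic, and a 0/1 matrix of finite rank has finitely many distinct rows. So this definition covers every prediction profile system of finite linear dimension. A one-state model is simply a list of constants $\rho_t$.

**Definition 3.** A system $p$ *realizes* the model if
$$p(ht)=\rho_t(q_0h)\,p(h)\qquad\text{for all } h\in\Sigma^*,\ t\in\mathcal T^I .$$
It *$\epsilon$-realizes* the model if the two sides always differ by at most $\epsilon\,p(h)$. The model is *consistent* if it has a realization. A *surrogate* (or *$\epsilon$-surrogate*) is a realization (or $\epsilon$-realization) in which every history is possible that is possible in some exact realization.

The last condition ensures that a surrogate can be run in the true environment, whichever realization that is. Our upper bounds construct surrogates. Our lower bounds apply to all realizations.

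## 2. Surrogates for Short Tests

Let $E_q$ be the set of systems that realize the model started in state $q$. It is cut out of the cube $[0,1]^{\Sigma^*}$ by linear equations in finitely many coordinates each, so it is compact and convex. If $f\in E_q$ and $f(h)>0$, then $f^h\in E_{qh}$.

**Lemma 4.** *Every nonempty compact convex set $F$ of systems has a* generic *element $f^*$: whenever $f^*(h)$ is the minimum or the maximum of $f(h)$ over $F$, the value $f(h)$ is constant on $F$. In particular, a history possible in some member of $F$ is possible in $f^*$.*

*Proof.* Take $f^*=\sum_{i\ge1}2^{-i}f_i$ for a sequence dense in $F$. If $f^*(h)$ is extreme, then every $f_i(h)$ equals it. □

For each nonempty $E_q$, fix a generic element $p_q$.

**Proposition 5.** *A consistent model whose tests have length one has a POMDP surrogate with at most $|Q|$ hidden states.*

*Proof.* The hidden states are those $q$ with $E_q\ne\emptyset$. From $q$, on action $a$, emit $o$ with probability $p_q(ao)$ and move to $q\,ao$. The predictions are correct because $p_q\in E_q$. If $f\in E_q$ and $f(\sigma h)>0$, then $p_q(\sigma)>0$ and $f^\sigma\in E_{q\sigma}$. By induction, every history possible in $f$ is possible in the POMDP started at $q$. □

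The same proof applies to one-step tests that group several observations together, so it explains the example of the random dealer. With two-step tests the surrogate must also honor predictions made one step earlier.

**Proposition 6.** *A consistent model whose tests have length at most two has a POMDP surrogate with at most $3|Q||\Sigma|+1$ hidden states.*

*Proof.* See Appendix A.1. □

**Corollary 7.** *Consistency is decidable for models with rational predictions and tests of length at most two.*

*Proof.* In the POMDP of Appendix A.1, each hidden state carries a label in $Q$. The initial label is $q_0$, labels follow the model's transitions, and from a hidden state labeled $q$ each test $t$ succeeds with probability $\rho_t(q)$. Conversely, any POMDP with these properties is a realization. There are finitely many labelings of at most $3|Q||\Sigma|+1$ states. For each, the conditions are polynomial equations and inequalities, whose solvability is decidable (Tarski, 1951). □

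## 3. Computing with Constant Predictions

We now show that constant three-step predictions can force every realization to run a program on two real registers.

**Definition 8.** A *program* has finitely many locations, one of which is the start, and finitely many *moves* at each location. A move has $N\ge0$ outcomes, each leading to a location. It also has a rule relating the registers $(x,z)$ before the move to the registers $(x_j,z_j)$ in outcome $j$. There are four kinds of move.

1. **Update** ($N=1$): $(x_1,z_1)$ is a given affine function of $(x,z)$.
2. **Assert** ($N=0$): a given affine function of $(x,z)$ is nonnegative.
3. **Split**: $x_j=x$ for all $j$ and $\sum_j\mu_jz_j\le z$, for given positive weights $\mu_j$ that sum to one.
4. **Slide** ($N=1$): $(x_1,z_1)=(x,z)+\tau\mathbf d$ for some $\tau\ge0$, where $\mathbf d\ne0$ is given.

A *play* is a finite sequence of moves and outcomes from the start. A *solution* assigns registers to every play, with $(0,0)$ for the empty play, so that at every play the rule of every available move holds.

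One can think of the agent as choosing the moves. The environment chooses the values in splits and slides, and it must be ready for any later move. Write $h^-$ and $h^{--}$ for $h$ with its last one or two pairs removed.

**Proposition 9.** *Given a program and a bound $b$, there is a one-state model with tests of length at most three that has the following properties. If the program and $b$ are rational, the model is rational and can be computed from them.*

1. *If the program has a solution with all registers in $[-b,b]$, then the model is consistent. For a rational program, a computable such solution gives a computable realization.*
2. *Each play is encoded by a sequence $h\in\Sigma^*$, consisting of a fixed initial word followed by a fixed word for each move and outcome. There are constants $K\ge2$ and $\eta,\epsilon_0,C>0$ such that for any $\epsilon$-realization $p$ with $0\le\epsilon\le\epsilon_0$, the equations*
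$$p(h^{--})=\eta^{|h|-2}R,\qquad p(h^-)=\eta^{|h|-1}R\,(K+x),\qquad p(h)=\eta^{|h|}R\,(K+z)\tag{1}$$
*define a scale $R>0$ and registers $x,z\in[-C,C]$ at every play. Initially $R=1$, and each move multiplies $R$ by a factor within $C\epsilon$ of 1. The initial condition and all rules hold with error at most $C\epsilon$.*

*In particular, an exact realization has $R=1$ throughout and yields a solution.*

*Proof.* See Appendix A.2. □

## 4. Three-Step Tests

We will store a word as a point on the parabola $z=x^2$ and use splits to run a probabilistic automaton on that word. The automaton's value will be a lower bound on the height of the point above the parabola.

### 4.1 A Probabilistic Automaton

An *automaton* has an alphabet $\Gamma$, a finite state set, a rational stochastic matrix $M_\gamma$ for each letter, and a rational payoff $V_i(\lambda)\in[-1,1]$ for each state $i$. Its value on a word is given by
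$$V_i(\gamma w)=\sum_jM_\gamma(i,j)V_j(w).$$
Let $\delta_n=4^{-n}/64$. The following lemma adapts the construction of Condon and Lipton (1989).

**Lemma 10.** *Given a recursively enumerable set $U\subseteq\mathbb N$, one can construct an automaton with a state $i$ and a letter $\mathsf u$ such that, for every $n$,*
$$\sup_{w\in(\Gamma\setminus\{\mathsf u\})^*}V_i(w\,\mathsf u^n)\quad\begin{cases}=\delta_n&\text{if }n\in U,\\ \le-\delta_n&\text{if }n\notin U.\end{cases}$$

*Proof.* See Appendix A.3. □

### 4.2 The Main Construction

**Proposition 11.** *Given recursively enumerable sets $U_0,U_1\subseteq\mathbb N$, one can construct a one-state model, with rational predictions and tests of length at most three, that has the following properties.*

1. *It is consistent if and only if $U_0\cap U_1=\emptyset$. If it is consistent and $U_0$ is decidable, it has a computable realization.*
2. *There are histories $h_n$ of length $O(n+1)$ and rationals $c_n$, computable in time polynomial in $n$, and a rational $c>0$, such that every realization satisfies $p(h_n)>0$ and*
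$$p(h_n)\ge c_n+c^{n+1}\ \text{ if } n\in U_0,\qquad p(h_n)\le c_n-c^{n+1}\ \text{ if } n\in U_1 .$$

*Proof.* Take the disjoint union of the automata of Lemma 10 for $U_0$ and $U_1$, over a common alphabet $\Gamma$, with distinguished states $i_0$ and $i_1$.

**Storing a word.** Give the letters distinct digits $d_\gamma\in\{4,8,\dots,4|\Gamma|\}$ and let $B=4|\Gamma|+1$. Define $\xi(\lambda)=0$ and $\xi(\gamma w)=(d_\gamma+\xi(w))/B$, so that $0\le\xi\le1$. Write
$$[w,y]=\big(\xi(w),\ \xi(w)^2+B^{-2|w|-2}\,y\big).$$
The invertible affine map
$$\mathrm{pop}_\gamma(x,z)=(Bx-d_\gamma,\ B^2z-2Bd_\gamma x+d_\gamma^2)$$
multiplies $z-x^2$ by $B^2$, so it sends $[\gamma w,y]$ to $[w,y]$. Call its inverse $\mathrm{push}_\gamma$.

**The program.** It starts at *input*, with registers $(0,0)=[\lambda,0]$.

- At *input*, one move applies $\mathrm{push}_{\mathsf u}$ and stays. Another splits with weights $(\frac12,\frac12)$ to *write*$_0$ and *write*$_1$.
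- At *write*$_k$, for each $\gamma\ne\mathsf u$, a move applies $\mathrm{push}_\gamma$ and stays. Another applies the identity and goes to *read*$_{i_k}$.
- At *read*$_i$, one move asserts $z\ge B^{-2}V_i(\lambda)$. For each $\gamma\in\Gamma$ there is also a chain of four moves through auxiliary locations. It applies $\mathrm{pop}_\gamma$, slides along $(1,-2)$, slides along $(-1,-2)$, and splits with the positive weights $M_\gamma(i,j)$, with outcome $j$ leading to *read*$_j$.

Nothing requires the agent to pop the letter that is actually on top. The slides are there to make a wrong letter harmless.

**What every solution satisfies.** Let
$$\Lambda_w(x,z)=z-2\xi(w)x+\xi(w)^2=(z-x^2)+(x-\xi(w))^2 .$$
We claim that at every play ending at *read*$_i$, and for every word $w$,
$$\Lambda_w(x,z)\ge B^{-2|w|-2}\,V_i(w).\tag{2}$$
For $w=\lambda$ this is the assertion. For $w=\gamma w'$, follow the chain for $\gamma$.

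- After the pop, $\Lambda_{w'}$ equals $B^2$ times the old value of $\Lambda_w$.
- A slide changes $\Lambda_{w'}$ by $\tau(-2\mp2\xi(w'))\le0$.
- After the split, the weighted average of $\Lambda_{w'}$ over the outcomes is at most its previous value.

By induction on the length of the word,
$$B^2\Lambda_w(x,z)\ge\sum_jM_\gamma(i,j)\,B^{-2|w'|-2}\,V_j(w')=B^{-2|w|}V_i(w),$$
which proves (2).

Now push $\mathsf u$ exactly $n$ times and split. The two outcomes have registers $[\mathsf u^n,y_0]$ and $[\mathsf u^n,y_1]$, where $y_0+y_1\le0$. From outcome $k$ the agent can reach *read*$_{i_k}$ with registers $[w\mathsf u^n,y_k]$, for any $w$ without $\mathsf u$. So (2) gives $y_k\ge V_{i_k}(w\mathsf u^n)$ for all such $w$. By Lemma 10,
$$n\in U_0\ \Rightarrow\ y_0\ge\delta_n,\qquad n\in U_1\ \Rightarrow\ y_0\le-y_1\le-\delta_n.\tag{3}$$
In particular, there is no solution if $U_0$ and $U_1$ intersect.

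**A bounded solution.** Suppose the sets are disjoint. In the split above, choose $(y_0,y_1)=(\delta_n,-\delta_n)$ if $n\in U_0$, and $(-\delta_n,\delta_n)$ otherwise. By Lemma 10, the following invariant holds on first reaching a *read* location:

> At *read*$_i$ the registers are $[w,y]$ for some $w$ and $y$ with $V_i(w)\le y\le1$.

The invariant implies the assertion. This is immediate if $w=\lambda$, and otherwise $z\ge16B^{-2}-B^{-4}\ge B^{-2}$. It remains to preserve the invariant along the chain for each $\gamma$.

If $w=\gamma w'$, the pop gives $[w',y]$. Slide by zero and give outcome $j$ the registers $[w',V_j(w')]$. This obeys the split rule because $V_i(w)\le y$.

Otherwise $w$ is empty or begins with another letter. The pop then gives $(x',z')$ with $|x'|\ge3$ and $z'\ge x'^2-1$. Use one of the two slides to bring the first register to zero. The second becomes
$$z'-2|x'|\ge|x'|(|x'|-2)-1\ge2 .$$
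So we may give outcome $j$ the registers $[\lambda,V_j(\lambda)]$.

All registers in this solution have magnitude at most $B^2+1$, and the solution is computable if $U_0$ is decidable.

**The model.** Apply Proposition 9 with $b=B^2+1$. Part 1 follows. For part 2, let $h_n$ encode the $n$ pushes followed by the split with outcome *write*$_0$. By (1),
$$p(h_n)=\eta^{|h_n|}\big(K+\xi(\mathsf u^n)^2+B^{-2n-2}y_0\big).$$
This is positive since $y_0\ge-1$. Take $c_n=\eta^{|h_n|}(K+\xi(\mathsf u^n)^2)$ and use (3). □

### 4.3 Consequences

**Corollary 12.** *Consider one-state models with rational predictions and tests of length at most three.*

1. *Some such model is consistent but has no computable realization.*
2. *Consistency of such models is undecidable.*
3. *For every decidable set $U$, some such model has a computable realization, but in every realization the membership of $n$ in $U$ can be read off from $O(n+1)$ one-step predictions, each known to $O(n+1)$ bits.*

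*Proof.* For part 1, let $U_k$ be the set of indices $n$ such that the $n$th Turing machine, on input $n$, halts with output $k$. These sets are disjoint, and no decidable set contains one and avoids the other (Rogers, 1967). A computable realization would provide such a set, by comparing $c_n$ with an approximation of $p(h_n)$ to within $c^{n+1}/2$.

For part 2, take $U_0=U_1$. The model is consistent exactly when this set is empty, which is undecidable. For part 3, take $U_0=U$ and $U_1=\mathbb N\setminus U$. □

The model in part 1 never changes its output, and its prediction profile system has linear dimension one. Its predictions are exactly right in some environment, yet no algorithm can extend them to a generative model. Part 3 shows that the phenomenon is not confined to uncomputable environments. Even when the environment is computable, every generative model that agrees with the constants may be arbitrarily expensive to run.

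Actions are not needed if the tests may be somewhat longer.

**Corollary 13.** *There are a finite alphabet, finitely many words $w$ of length at most six, and rationals $\rho_w$ with the following property. In some stochastic process, each $w$ comes next with probability $\rho_w$ after every possible past. No computable process has this property.*

*Proof.* Start from the model in Corollary 12(1). Use the alphabet $\mathcal A\sqcup\mathcal O$ and let $\zeta=1/(2|\mathcal A|)$. Give each letter $a\in\mathcal A$ the prediction $\zeta$. Give each test $t$ of length $k$, read as a word of length $2k$, the prediction $(\zeta/2)^k\rho_t$.

From a realization $p$, build a process that emits each action letter with probability $\zeta$ and otherwise emits an observation letter. If the previous letter was an action, it feeds that action to $p$ and emits the response. If not, it emits a fixed observation and leaves $p$ untouched. This process has the required predictions.

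Conversely, if $p'$ has these predictions, then $\sum_op'(hao)=(\zeta/2)p'(h)$. Hence $p(h)=(2/\zeta)^{|h|}p'(h)$, for $h\in\Sigma^*$, realizes the original model. It is computable if $p'$ is. □

## 5. Approximate Surrogates

The preceding results concern exact predictions. Any positive tolerance restores a finite POMDP.

**Proposition 14.** *For $L\ge3$ and $0<\epsilon<1$, a consistent model whose tests have length at most $L$ has a POMDP $\epsilon$-surrogate with at most*
$$C_L\,|Q|\,|\Sigma|^{L-1}\,\epsilon^{-(L-2)/2}$$
*hidden states, where $C_L$ depends only on $L$.*

*Proof.* See Appendix A.4. □

The guarantee holds at every possible history, however long or unlikely. For $L=3$ the size grows as $\epsilon^{-1/2}$. Some power of $1/\epsilon$ is necessary, even if PSRs are allowed in place of POMDPs.

**Proposition 15.** *There is a consistent one-state model, with real predictions and tests of length at most three, whose every $\epsilon$-realization has linear dimension $\Omega(\epsilon^{-1/12})$ as $\epsilon\to0$. In particular, all of its exact realizations have infinite linear dimension.*

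*Proof.* See Appendix A.5. □

The environment in this example is elementary. It rotates a point around a circle and, on request, reflects it into the upper half.

## 6. Related Work

Talvitie and Singh (2011) separate a prediction profile model from the environment that produced it. Our lower bounds separate it from all environments with the same predictions. Comparing models that agree only on quantities of interest is also the idea behind value equivalence (Grimm, Barreto, Singh, & Silver, 2020). The possibility that separately specified conditionals have no joint distribution is familiar from dependency networks (Heckerman, Chickering, Meek, Rounthwaite, & Kadie, 2000).

It is known to be undecidable whether a given linear representation defines a probability distribution (Denis & Esposito, 2004). There the representation specifies every probability, so a valid rational one is always computable. Jaeger's (2000) probability clock uses a rotation to obtain a system of finite linear dimension that has no hidden Markov model. Proposition 15 borrows the rotation and adds a forced nonlinearity, which excludes finite linear dimension as well. Its rank estimate uses the entrywise product argument known from fooling sets (Dietzfelbinger, Hromkovič, & Schnitger, 1996).

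The closest work we know is that of Chodil and Kučera (2024), who prove that satisfiability for the probabilistic logic PCTL is undecidable. They also store information in a pair of probabilities on the boundary of a planar convex set. Their formulas use Boolean connectives and probabilities of unions of paths, and two-step operators already suffice for undecidability. A one-state prediction profile model has none of these resources. It only assigns constants to individual sequences, and its realizations form a convex set. In this setting two steps are decidable, and the obstruction at three steps rules out every computable model.

Lemma 10 uses Freivalds's (1981) equality test and Condon and Lipton's (1989) repeated transcripts, for which Rote (2024) gives an exposition. We add a payoff that identifies the input $n$. Pushing a word and running a probabilistic automaton as it is popped follows Etessami and Yannakakis (2015). Here the stack must be held in two real numbers and manipulated by linear constraints alone. Finally, Corollary 13 is a one-dimensional probabilistic counterpart of the tile sets of Hanf (1974) and Myers (1974), which tile the plane but not computably.

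## 7. Conclusions and Future Directions

With tests of length one or two, a prediction profile model is always matched by a small POMDP for some fictitious environment. Its advantage then lies in not having to find that environment. With tests of length three, being non-generative adds expressive power, and even constant predictions can be beyond every computable generative model. A practical consequence is that no algorithm can check whether an arbitrary learned model is exactly consistent.

Several questions remain. For three-step tests, the optimal exponent of $1/\epsilon$ lies between $1/12$ and $1/2$, and we have not determined it. Our constructions use many actions and tests, and we do not know how few would suffice. Proposition 6 concerns individual sequences, and its proof does not extend to two-step set tests. It is also open whether the length six in Corollary 13 can be reduced to three.

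## Appendix A.

### A.1 Proof of Proposition 6

Fix $q$ with $E_q\neq\emptyset$ and $\sigma\in\Sigma$ with $p_q(\sigma)>0$. The values $f(\sigma)$, for $f\in E_q$, form an interval $[l,u]$. For positive $x$ in this interval, let
$$F_x=\{f\in E_{q\sigma}:\ x\,f(\tau)=\rho_{\sigma\tau}(q)\text{ for every two-step test }\sigma\tau\in\mathcal T^I\}.$$
This set is compact and convex. It is nonempty because it contains $f^\sigma$ whenever $f\in E_q$ and $f(\sigma)=x$.

We choose at most three *anchors* in $[l,u]$ and, for each $x$, a distribution $w_x$ on them.

- If no $\rho_{\sigma\tau}(q)$ is positive, then $F_x$ does not depend on $x$. Use the single anchor $u$.
- Otherwise $l>0$. Use the anchors $l$, $m=(l+u)/2$ and $u$, and choose $w_x$ with $\sum_yw_x(y)/y=1/x$. If $x$ is an endpoint, $w_x$ is concentrated at $x$. If not, choose all three weights positive.

The hidden states are the triples $s=(q,\sigma,y)$ with $y$ an anchor, and one initial state. A triple has label $q\sigma$ and associated set $F(s)=F_y$. The initial state has label $q_0$ and set $E_{q_0}$. Let $f_s$ be generic in $F(s)$. From a hidden state $s$ with label $q$, on action $a$, emit $o$ with probability $x=f_s(ao)$ and move to $(q,ao,y)$ with probability $w_x(y)$.

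From $s$, a one-step test $t$ succeeds with probability $f_s(t)=\rho_t(q)$. For a two-step test $\sigma\tau$ with $x=f_s(\sigma)>0$, the probability is
$$x\sum_yw_x(y)\,\frac{\rho_{\sigma\tau}(q)}{y}=\rho_{\sigma\tau}(q).$$
If $x=0$, both the probability and the prediction are zero. After a history $h$, the belief is supported on states labeled $q_0h$. So the POMDP realizes the model.

It remains to show that if $f\in F(s)$ and $f(h)>0$, then $h$ is possible from $s$. We use induction on $|h|$. Let $h=\sigma h'$, $x'=f(\sigma)$ and $x=f_s(\sigma)$. Then $x>0$ by genericity, and $f^\sigma\in F_{x'}$ makes $h'$ possible. It suffices to find an anchor $y$ with $w_x(y)>0$ and a member of $F_y$ that makes $h'$ possible.

If there is a single anchor, $f^\sigma$ will do. If $x$ is an endpoint, genericity gives $x'=x$, and again $f^\sigma$ will do. Otherwise $w_x(m)>0$. Write $1/m=\mu/x'+(1-\mu)/y$ with $0<\mu\le1$ and $y$ an endpoint. For any $f'\in F_y$, the system $\mu f^\sigma+(1-\mu)f'$ lies in $F_m$ and makes $h'$ possible. □

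### A.2 Proof of Proposition 9

Delete unreachable locations.

**Two basic moves.** We first rewrite the program using only the following rules.

- **(I)** $z_j=z$ for all $j$, and $\sum_{j=1}^Nx_j$ is equal to, or is at most, $d-\alpha x-\beta z$. Here $\alpha,\beta\ge0$ and $N+\alpha>0$.
- **(II)** $(x,z)\mapsto(x,3x-z)$.

Rule (I) includes negation of $x$. By negating before or after, we obtain every affine update that changes only $x$. The sequence
$$x\leftarrow(x+z)/3,\qquad z\leftarrow3x-z,\qquad x\leftarrow3x-z$$
swaps the registers. By Gaussian elimination, these maps generate all affine updates.

The other moves use the inequality form of (I), with $\alpha=1$ and $\beta=d=0$.

- To assert $\ell(x,z)\ge0$, set $x\leftarrow-\ell(x,z)$ and apply it with $N=0$.
- To split, update to $(-z,x)$, apply it with $N$ outcomes, and in outcome $j$ update by $(x,z)\mapsto(z,x/\mu_j)$.
- A slide is a split with $N=1$, conjugated by an invertible linear map taking $\mathbf d$ to $(0,-1)$.

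Intermediate registers are fixed affine functions of the registers before or after the original move. So a solution bounded by $b$ becomes one bounded by a computable $b'$. Errors of $O(\epsilon)$ in the basic rules give errors of $O(\epsilon)$ in the original ones. It therefore suffices to treat basic programs.

**The model.** The observations are $\mathsf A,\mathsf B,\mathsf C,\mathsf D$ and enough positive integers to number the outcomes of any move. We build a graph whose nodes include the locations. Each action has one *home* node and some *live* observations, each of which leads to a node. A *path* is a sequence of action-observation pairs in which each pair but the last is live and leads to the home of the next action. The path is live if its last pair is also live. Every test of interest will be a path.

Two initial actions $a,a'$, each with the live observation 1, lead in turn from a new root to the start location. The test $a1$ has prediction $\eta K$, and $a'1$ has prediction $\eta$. Every other action $a$ is of one of two types. In their descriptions, $\sigma\sigma'$ ranges over all live two-step paths that end at the home of $a$.

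- A *copy* action has the live observation 1. The tests $\sigma\sigma'a1$ have prediction $\eta^3$.
- A *remainder* action has live observations $1,\dots,N$ and coefficients $\alpha,\beta,\gamma\ge0$. The tests $\sigma\sigma'a\mathsf A$, $\sigma'a\mathsf B$ and $a\mathsf C$ have predictions $\eta^3\alpha$, $\eta^2\beta$ and $1-\eta\gamma$. For every other non-live $o$, the test $ao$ has prediction 0. The exception is that an *inequality* remainder action has no test $a\mathsf D$.

Put $r(h)=p(h)/\eta^{|h|}$. Let $h$ be a live path from the root to the home of $a$. In a realization, a copy action gives
$$r(ha1)=r(h^{--}).\tag{4}$$
For a remainder action, $\sum_op(hao)=p(h)$ gives
$$\sum_{j=1}^Nr(haj)=\gamma\,r(h)-\beta\,r(h^-)-\alpha\,r(h^{--}),\tag{5}$$
with $\le$ in the inequality case.

At a location we want the last three values of $r$ to be $(1,X,Z)$, where $X=K+x$ and $Z=K+z$. The initial actions produce $(1,K,K)$. Each basic move gets its own new actions and intermediate nodes.

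For rule (I), use a copy, then a remainder with the rule's $\alpha$, $\beta$ and relation and with $\gamma=d+(N+\alpha+\beta)K$, and then a copy in each outcome:
$$(1,X,Z)\to(X,Z,1)\to(Z,1,X_j)\to(1,X_j,Z).$$
After subtracting $NK$, relation (5) is exactly rule (I).

For rule (II), use two copies and then an equality remainder with $N=1$ and $(\alpha,\beta,\gamma)=(1,K,3)$:
$$(1,X,Z)\to(X,Z,1)\to(Z,1,X)\to(1,X,\,3X-K-Z).$$
The last entry is $K+3x-z$, as required.

Choose $K\ge\max(2,2b')$ so large that every $\gamma$ is nonnegative. Then choose $0<\eta\le1/(2K)$ so small that all predictions lie in $[0,1]$.

**Part 2.** Let $p$ be an $\epsilon$-realization, let $h$ encode a play, and suppose $R=r(h^{--})>0$. This holds for the empty play, where $R=1$ and the initial tests give $x,z=O(\epsilon)$. Probabilities do not increase along a history, so $r(h^-)/R$ and $r(h)/R$ lie in $[0,\eta^{-2}]$. This bounds the registers.

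Each test used in the next move is applied at $h^{--}$ or an extension of it, so its error is at most $\epsilon\,p(h^{--})$. Hence (4) and (5) hold during the move with error $O(\epsilon R)$. The new scale is $R(1+O(\epsilon))$, which is positive for small $\epsilon$. Dividing by it shows that the rule holds with error $O(\epsilon)$. All constants are independent of the play.

**Part 1.** A solution bounded by $b'$ defines $r$ on all live paths from the root, through the displayed triples. These values lie in $[1,2K]$. Put $P(h)=\eta^{|h|}r(h)$. At each step, give the non-live observations the values prescribed by their tests, give $\mathsf D$ whatever is left, and give any others zero.

What is left is nonnegative. For initial and copy actions this is because $2K\eta\le1$. For remainder actions it follows from (5), and in the equality case nothing is left. Thus $\sum_oP(hao)=P(h)$ whenever $h$ ends at the home of $a$. Also $P(ht)=\rho_tP(h)$ whenever $h$ ends at the home of the first action of $t$.

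We must still define the system when the agent leaves the graph. Fix a live path $g_v$ from the root to each node $v$. The system keeps a path $g$, initially empty. On action $a$ with home $v$, it first replaces $g$ by $g_v$ unless $g$ is already a live path ending at $v$. It then emits $o$ with probability $P(gao)/P(g)$ and appends $ao$ to $g$.

Consider any history and any test of interest $t$. Since $t$ is a path, no replacement occurs after its first action as long as the observations agree with $t$. So $t$ succeeds with probability $P(gt)/P(g)=\rho_t$. The system is therefore a realization, and it is computable if the program is rational and the solution is computable. □

### A.3 Proof of Lemma 10

Take a counter machine that, started with $n$ in its first counter and zero in the others, halts exactly when $n\in U$ (Minsky, 1967). Write a configuration as its control state followed by one unary block for each counter.

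A *transcript* is a list of configurations, followed by an end marker, that passes these finite-state checks:

- The first configuration is initial, with some input $n'$.
- The control states follow the machine's instructions, given which blocks are empty.
- The last configuration, and no earlier one, is halting.

Each step and counter gives an equation $k=m$. Here $k$ is the length of the old block, plus one if the counter is incremented, and $m$ is the length of the new block, plus one if it is decremented. The transcript is *correct* if all its equations hold. A correct transcript with input $n'$ exists exactly when $n'\in U$.

The automaton reads $w$ as a sequence of transcripts. For each one it draws a fair sign $\varsigma\in\{\pm1\}$ and performs an independent trial for every equation.

- If $\varsigma=+1$, the trial tosses $k+m$ fair coins.
- If $\varsigma=-1$, the trial makes a fair choice between tossing $2k$ coins and tossing $2m$ coins.

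The transcript is *selected* if all these coins come up heads. The coins can be tossed as the blocks are read, and only a bounded number of trials are open at once, so finite memory suffices. We have
$$\frac{\Pr(\text{selected}\mid\varsigma=-1)}{\Pr(\text{selected}\mid\varsigma=+1)}=\prod_{\text{equations}}\frac{2^{k-m}+2^{m-k}}2 .$$
This ratio is 1 for a correct transcript and at least $5/4$ otherwise. Hence $\mathbb E[\varsigma\mid\text{selected}]$ is 0 for a correct transcript and at most $-1/9$ otherwise.

While reading the input block, the automaton also draws independent bits $\kappa_1,\kappa_2$ of mean $2^{-n'}$, using fresh coins. If the transcript is not selected, it starts afresh on the next one. If it is selected, the automaton keeps $\varsigma,\kappa_1,\kappa_2$ and ignores the rest of $w$. A failed check or an unexpected letter before selection leads to an absorbing state. On $\mathsf u^n$ the automaton draws independent bits $\kappa_3,\kappa_4$ of mean $2^{-n}$.

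The payoff is $-1$ if no transcript was selected. Otherwise it is
$$\frac{\varsigma}2+\frac{\kappa_3\kappa_4}{64}-\frac{(\kappa_1-\kappa_3)(\kappa_2-\kappa_4)}8\ \in[-1,1].$$
Given that a particular transcript was selected, the expected payoff is
$$\tfrac12\,\mathbb E[\varsigma\mid\text{selected}]+\delta_n-\tfrac18\,(2^{-n'}-2^{-n})^2 .$$
There are three cases.

- For a correct transcript with $n'=n$, it equals $\delta_n$.
- For a correct transcript with $n'\ne n$, it is at most $-\delta_n$, since $|2^{-n'}-2^{-n}|\ge2^{-n-1}$.
- For an incorrect transcript, it is at most $-1/18+1/64\le-\delta_n$.

The value of $w\mathsf u^n$ is an average of such numbers and $-1$. So it is at most $\delta_n$, and at most $-\delta_n$ if $n\notin U$. If $n\in U$, repeating the correct transcript makes the probability of selection tend to one, and the value tends to $\delta_n$. □

### A.4 Proof of Proposition 14

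Let $\delta=\epsilon/(2L)$. A *context* is a pair $\kappa=(q,g)$ with $q\in Q$ and $|g|\le L-1$. Put
$$C_\kappa=\{p^g:\ p\in E_q,\ p(g)>0\}\subseteq E_{qg}.$$
The context $\kappa\sigma$ is obtained by appending $\sigma$ to $g$. If the result is too long, we remove its first pair and advance $q$ along that pair. If $f\in C_\kappa$ and $f(\sigma)>0$, then $f^\sigma\in C_{\kappa\sigma}$.

Call a nonempty $t'$ *pending* if $g=g''g'$ with $g'$ nonempty and $g't'\in\mathcal T^I$. For $f=p^g\in C_\kappa$,
$$f(t')=\rho_{g't'}(qg'')\,\frac{p(g'')}{p(g)} .$$
For a fixed suffix $g'$, these numbers are therefore fixed multiples of the largest among them. Let $\pi_\kappa(f)\in[0,1]^{L-1}$ list these largest numbers, one for each suffix, with zero in unused coordinates. Every pending $f(t')$ is a coordinate of $\pi_\kappa(f)$ times a factor in $[0,1]$ that does not depend on $f$.

A compact convex subset of $[0,1]^d$ is within Hausdorff distance $\delta$ of a polytope with $O_d(\delta^{-(d-1)/2})$ vertices (Bronshteyn & Ivanov, 1975). Apply this, with $\delta/3$, to the closed convex hull of $\pi_\kappa(C_\kappa)$. By Carathéodory's theorem, each vertex is within $2\delta/3$ of a convex combination of $L$ points of $\pi_\kappa(C_\kappa)$. We obtain a set $S_\kappa\subseteq C_\kappa$ of size $O_L(\delta^{-(L-2)/2})$ such that every point of $\pi_\kappa(C_\kappa)$ is within $\delta$ of the convex hull of $\pi_\kappa(S_\kappa)$. For $g=\lambda$, take $S_\kappa=\{p_q\}$.

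The hidden states are the pairs $(\kappa,f)$ with $f\in S_\kappa$, and the initial state is $((q_0,\lambda),p_{q_0})$. From $(\kappa,f)$ with $\kappa=(q,g)$, on action $a$, emit $o$ with probability $f(\sigma)$, where $\sigma=ao$. Then move as follows.

- With probability $\delta$, move to $((qg\sigma,\lambda),p_{qg\sigma})$.
- Otherwise move to $(\kappa\sigma,f')$, for a random $f'\in S_{\kappa\sigma}$ with $\|\mathbb E\,\pi_{\kappa\sigma}(f')-\pi_{\kappa\sigma}(f^\sigma)\|_\infty\le\delta$.

Transitions of the first kind alone make every required history possible, as in Proposition 5.

Let $t=\sigma_1\cdots\sigma_k\in\mathcal T^I$ and $0\le j<k$, and suppose $g$ ends with $\sigma_1\cdots\sigma_j$. We claim that from $(\kappa,f)$ the probability of $\sigma_{j+1}\cdots\sigma_k$ is within $2\delta(k-j-1)$ of $f(\sigma_{j+1}\cdots\sigma_k)$. For $j=k-1$ it is exact. For smaller $j$, the suffix $\sigma_{j+2}\cdots\sigma_k$ is pending in $\kappa\sigma_{j+1}$. So the step adds at most $\delta$ for transitions of the first kind and at most $\delta$ for the choice of $f'$. The claim follows by backward induction.

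At $j=0$, the probability of $t$ is within $\epsilon$ of $f(t)=\rho_t(qg)$. After a history $h$, every hidden state in the belief has $qg=q_0h$, so the POMDP is an $\epsilon$-realization. There are at most $L|Q||\Sigma|^{L-1}$ contexts, which gives the size bound. □

### A.5 Proof of Proposition 15

Let $\theta=\sqrt2\,\pi$. The program first updates the registers to $(1,0)$ and goes to *turn*.

- At *turn*, one move rotates by $\theta$ and stays. Another slides along $(0,1)$ and goes to *raised*.
- At *raised*, one move asserts $z\ge0$. Another rotates by $\theta$ and goes to *check*.
- At *check*, one move asserts $x\le1$. Another rotates by $\theta$ and stays.

Sliding from $z$ to $|z|$ gives a solution bounded by 1. So the model from Proposition 9 is consistent. Let $p$ be an $\epsilon$-realization, with $\epsilon>0$ small.

**Arithmetic.** We use three standard consequences of the continued fraction of $\sqrt2$.

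1. $|\sin k\theta|\ge1/(2k)$ for $k\ge1$.
2. The angles $\theta,2\theta,\dots,T\theta$ are $O(1/T)$-dense on the circle.
3. For the convergent denominators $N=1,5,29,169,\dots$, whose successive ratios are at most 6, we have $\sin N\theta<0$ and $|\sin N\theta|<|\sin m\theta|$ for $0<m<N$.

Let $N$ be the largest such denominator below $c_0\epsilon^{-1/6}$, where $c_0<1$ is a small constant.

**The size of a slide.** Consider $k$ rotations at *turn*, with $1\le k<2N$. Then $R\in[\frac12,2]$, and the registers $(x,z)$ are within $O(N\epsilon)$ of $(\cos k\theta,\sin k\theta)$. After the slide they are $(x',z')$, where
$$x'=x+O(\epsilon),\qquad z'\ge\max(z,0)-O(\epsilon).$$
By fact 2, at most $T$ further rotations bring the direction of $(x',z')$ within $O(1/T)$ of the positive $x$-axis. The assertion at *check*, with $T=\lceil\epsilon^{-1/3}\rceil$, therefore gives
$$\|(x',z')\|_2\le1+O(T^{-2}+T\epsilon)=1+O(\epsilon^{2/3}).$$
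Hence $z'^2-z^2\le O(\epsilon^{2/3})$.

Let $h_k=h_0\omega^k$ encode the play before the slide, and let $\nu$ encode the slide. With $r(h)=p(h)/\eta^{|h|}$, equation (1) gives
$$G(k):=r(h_k\nu)-r(h_k)=R\,(z'-z)+O(\epsilon).$$
Thus $G(k)=O(1)$ always. If $\sin k\theta>0$, then $z\ge1/(8N)$ by fact 1, so $|G(k)|=O(N\epsilon^{2/3})$. If $\sin k\theta<0$, then $G(k)=\Omega(1/N)$.

**The rank.** For $i\ge0$ and $j\ge1$,
$$G(i+j)=r(h_i)\,\eta^{-j|\omega|}\Big(\eta^{-|\nu|}\,p(\omega^j\nu\mid h_i)-p(\omega^j\mid h_i)\Big).$$
So the matrix $H_{ij}=G(N+i-j)$, for $0\le i,j<N$, has rank at most the linear dimension of $p$.

Its diagonal entries are $G(N)=\Omega(1/N)$. For $0<m<N$, fact 3 gives
$$\sin\big((N+m)\theta\big)\sin\big((N-m)\theta\big)=\sin^2N\theta-\sin^2m\theta<0 .$$
One of the two sines is therefore positive, and $|H_{ij}H_{ji}|=O(N\epsilon^{2/3})$ for $i\ne j$.

The entrywise product $H\circ H^{\top}$ has diagonal entries $\Omega(N^{-2})$ and off-diagonal absolute row sums $O(N^2\epsilon^{2/3})$. For small $c_0$ it is strictly diagonally dominant, so it has rank $N$. Its rank is also at most $\operatorname{rank}(H)^2$. The linear dimension of $p$ is thus at least $\sqrt N=\Omega(\epsilon^{-1/12})$. □
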